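# Using the Data as a Dictionary: Sharp Rates for Endogenous Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of signals can be sparsely approximated in a learned dictionary, or *endogenously*, by writing each signal in terms of the others. Dyer, Sankaranarayanan and Baraniuk asked how these options compare. We determine the worst-case cost of the endogenous option, including its leading constant. Suppose that $d$ unit vectors can be approximated with root mean square error $\varepsilon$ by some dictionary of $M$ atoms, with coefficients of $\ell_1$-norm at most $L$. We show that $s$ steps of orthogonal matching pursuit (OMP) on the raw data have error at most
$$\varepsilon+3\sqrt{M/d}+\big(\tfrac{\pi}{2}+o(1)\big)\,L/\ln s .$$
The bound is independent of the ambient dimension and needs no incoherence or randomness. No method of selecting data points improves the rate $1/\ln s$ or the constant $\pi/2$. Signals that are $k$-sparse in a learned dictionary need $\exp(\Theta(\sqrt k))$ endogenous terms in the worst case, and the gap remains superpolynomial with any polynomial number of samples. In contrast, OMP converges at a polynomial rate near every union of subspaces, while nearest neighbor (NN) selection admits no comparable guarantee.

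## 1. Introduction

### 1.1 Learned and Endogenous Dictionaries

Sparse approximation describes each signal in a collection by a few atoms from a dictionary. The dictionary may be designed in advance or fitted to the collection (Olshausen and Field, 1997; Aharon et al., 2006). Fitting adapts the atoms to the data, but requires solving a nonconvex problem.

A third option is to let the signals themselves be the atoms. Sparse subspace clustering is built on this idea (Elhamifar and Vidal, 2009). Dyer et al. (2013) called it *endogenous sparse recovery*. They gave conditions under which OMP represents a point using only points from its own subspace, a property known as exact feature selection (EFS).

### 1.2 The Cost of Not Learning

Dyer et al. (2013, Sec. 6.1) asked whether endogenous recovery is also useful for approximation and compression, and left open the tradeoff between designing a dictionary, learning one, and using the data. Experiments give reason for optimism: randomly sampled image patches often work about as well as trained atoms (Yang et al., 2008; Coates and Ng, 2011).

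It is not obvious that any general guarantee exists. A learned atom need not resemble a data point, and it need not lie near the convex hull of the data. A data point that supplies one wanted atom also brings unwanted atoms. These must be cancelled by further data points, which bring atoms of their own. We ask whether this process can be stopped after a number of terms that is independent of the dimension and of the dictionary size, and if so, how many terms it takes.

### 1.3 Contributions

Our first result (Thm. 1) is an oracle inequality that compares OMP on an arbitrary dataset with the best learned dictionary. An excess error of $\delta$ is reached with $O(M/\delta^2)$ data points and $\exp(O(L/\delta))$ terms per point.

Our second result (Thm. 2) shows that this is optimal, even for exhaustive search. For data that a small dictionary represents exactly, the worst-case error of $s$-term endogenous approximation is
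$$\Big(\frac{\pi}{2}+o(1)\Big)\frac{\sqrt{L^2-1}}{\ln s},$$
and OMP attains it. The corresponding error in the learned dictionary is $O(L/\sqrt s)$.

Our third result (Thm. 3) shows that collecting more data does little to close this gap. There are $k$-sparse datasets with more than $M^m$ points in which every point is far from the span of any $\exp(\widetilde\Omega((k/m)^{1/3}))$ others.

Finally, we show that the exponential cost disappears for unions of subspaces, whatever their principal angles (Thm. 4), and that NN selection can fail at every sparsity level (Prop. 1).

### 1.4 Paper Organization

**Section 2.** We define the learned and endogenous approximation errors.

**Section 3.** We state the oracle inequality and its matching lower bound, and relate them to earlier work.

**Section 4.** We treat sparse signals, unions of subspaces, and nearest neighbors.

**Section 5.** We discuss consequences and open questions.

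**Section 6.** We prove the results of Sections 3 and 4.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_0$ for the number of nonzero entries of $a$, and $[k]=\{1,\dots,k\}$. For a matrix $X$ with $d$ columns, $\operatorname{rms}(X)=\|X\|_F/\sqrt d$. The law of a random subset of $[k]$ that contains each element independently with probability $p$ is denoted by $\mathbb P_p$. The notation $\widetilde\Omega$ hides logarithmic factors.

## 2. Greedy Feature Selection for Approximation

In this section, we define the benchmark and the endogenous method that competes with it.

### 2.1 Signal Model

A *dataset* is any matrix $Y=[y_1\cdots y_d]\in\mathbb R^{n\times d}$ with unit-norm columns. A *dictionary* is a matrix $\Phi\in\mathbb R^{n\times M}$ with unit-norm columns.

**Definition 1.** For $L\ge1$, the error of the best learned dictionary is
$$E_{\rm learn}(Y;M,L)=\min\ \operatorname{rms}(Y-\Phi A),$$
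where the minimum is over all dictionaries with $M$ atoms and all $A=[a_1\cdots a_d]$ with $\|a_i\|_1\le L$ for every $i$.

**Definition 2.** A dataset is *$k$-sparse over $M$ atoms* if $Y=\Phi A$ for a dictionary with $M$ atoms, with $\|a_i\|_0\le k$ and $\|a_i\|\le1$ for every $i$.

Such a dataset satisfies $E_{\rm learn}(Y;M,\sqrt k)=0$.

### 2.2 Endogenous Approximation

For each $i$, OMP starts from the residual $y_i$ and repeats two steps:

1. Select a point $y_j$, $j\ne i$, whose inner product with the residual is largest in magnitude.
2. Replace the residual by the component of $y_i$ orthogonal to all points selected so far.

Ties may be broken arbitrarily.

**Definition 3.** Let $E_s^{\rm OMP}(Y)$ be the root mean square of the $d$ residual norms after $s$ steps. Let $E_s(Y)$ be the root mean square over $i$ of the smallest distance from $y_i$ to the span of at most $s$ other columns of $Y$.

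Every selection rule with $s$ terms has error at least $E_s(Y)$. In particular, $E_s(Y)\le E_s^{\rm OMP}(Y)$.

## 3. Endogenous Approximation of Arbitrary Data

In this section, we bound $E_s^{\rm OMP}$ from above and $E_s$ from below.

### 3.1 General Result for OMP

The following theorem is proved in Section 6.1.

**Theorem 1.** *Let $Y$ be any dataset and let $\varepsilon=E_{\rm learn}(Y;M,L)$. For all integers $s,m\ge1$ and all $\tau\ge2$,*
$$E_s^{\rm OMP}(Y)\le\varepsilon+2\sqrt{\frac{(2M)^m}{d}}+\frac1{\tau-1}\sqrt{\frac{L^2-(1-\varepsilon)^2}{m}}+\frac{4\tau e^{\pi\tau/4}}{\sqrt s}.\tag{1}$$

The algorithm uses none of $M,L,m,\tau$, so (1) holds for all of their values at once. For large $s$, take $m=1$ and $\tau=\frac2\pi(\ln s-6\ln\ln s)$. This gives
$$E_s^{\rm OMP}(Y)\le\varepsilon+3\sqrt{\frac Md}+\Big(\frac\pi2+o(1)\Big)\frac{\sqrt{L^2-(1-\varepsilon)^2}}{\ln s}+\frac3{\ln^2s},\tag{2}$$
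where $o(1)$ depends only on $s$.

In words, a fixed number of data points per atom makes the data competitive with every learned dictionary. The order $\sqrt{M/d}$ cannot be improved. If $M-1$ of the points are orthogonal to each other and to all remaining points, and the remaining points coincide, then $\varepsilon=0$ and $E_s\ge\sqrt{(M-1)/d}$.

Thm. 1 also covers a new signal coded against random exemplars.

**Corollary 1.** *Let $y_1,\dots,y_d$ be independent samples from any distribution on the unit sphere. Suppose that some dictionary with $M$ atoms satisfies $\mathbb E\min_{\|a\|_1\le L}\|y_1-\Phi a\|^2\le\varepsilon^2$. Let $r$ be the residual of $y_d$ after $s$ steps of OMP on $y_1,\dots,y_{d-1}$, with ties broken uniformly at random. Then*
$$(\mathbb E\|r\|^2)^{1/2}\le\varepsilon+3\sqrt{M/d}+\big(\tfrac\pi2+o(1)\big)L/\ln s.$$

Indeed, $\mathbb E\|r\|^2=\mathbb E\,E_s^{\rm OMP}(Y)^2$ by exchangeability, and $\mathbb E\,E_{\rm learn}(Y;M,L)^2\le\varepsilon^2$. The claim follows from (2) and Minkowski's inequality.

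### 3.2 A Matching Lower Bound

The logarithm in (2) is a property of endogenous approximation itself. The next theorem is proved in Section 6.3.

**Theorem 2.** *Fix $L>1$. For every sufficiently large $s$ and every $R\ge1$, there are $M$ and a dataset $Y$ with $d\ge RM$ and $E_{\rm learn}(Y;M,L)=0$ in which every point has distance at least*
$$\Big(\frac\pi2-o(1)\Big)\frac{\sqrt{L^2-1}}{\ln s}$$
*from the span of any $s$ other points. The term $o(1)$ tends to zero as $s\to\infty$, uniformly in $R$.*

Let $\mathcal D(L,R)$ be the class of datasets for which $E_{\rm learn}(Y;M,L)=0$ for some $M\le d/R$. Combining (2) with Thm. 2 gives the exact worst-case rate.

**Corollary 2.** *Fix $L>1$, and let $s\to\infty$ and $R/\ln^2s\to\infty$. Then*
$$\sup_{Y\in\mathcal D(L,R)}E_s(Y)\ \sim\ \sup_{Y\in\mathcal D(L,R)}E_s^{\rm OMP}(Y)\ \sim\ \frac\pi2\cdot\frac{\sqrt{L^2-1}}{\ln s}.$$

### 3.3 Geometry Underlying the Bounds

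An unknown dictionary defines a random walk on the data: move from a point to one of its atoms, and then to a point that uses that atom. Let $H$ be the transition matrix of this walk. It has rank $O(M)$, and the part of the data explained by the dictionary has little energy at eigenvalues of $H$ far below $1/L^2$.

We therefore reproduce the data by a function of $H$ that vanishes at zero and rises quickly to one. Because $H$ is stochastic, the $\ell_1$-norm of the resulting representation is at most the sum of the magnitudes of the Taylor coefficients of this function. The constant in (2) comes from the conformal map of the unit disc onto a strip.

For the lower bound, we build data from features that are shared by a fraction $p$ of a point's atoms, for many values of $p$. The probability that two distinct points share such a feature is an analytic function of $p$ that vanishes at zero. Extrapolating to $p=0$ produces a short vector that detects one point and is almost orthogonal to all the others.

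### 3.4 Connections to Previous Work

#### 3.4.1 Subspace Clustering and Exemplar Selection

Guarantees for endogenous recovery mostly concern EFS, and require separated, well-sampled subspaces (Soltanolkotabi and Candès, 2012; Dyer et al., 2013; You et al., 2016; Tschannen and Bölcskei, 2018). Exemplar selection has been analyzed for low-rank data and for unions of subspaces (Elhamifar et al., 2012; Dyer et al., 2015; You et al., 2020). Column subset selection competes with every rank-$M$ approximation (Guruswami and Sinop, 2012), but uses at least $M$ terms per point.

The closest dimension-free result is that of Blum et al. (2016). They select data points that compete with a small dictionary, provided that its atoms are convex combinations of the data and that the coefficients are convex as well. Thm. 1 allows arbitrary atoms. Thm. 2 shows that dropping their restriction raises the necessary sparsity from polynomial to exponential in the inverse accuracy.

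#### 3.4.2 Dictionary Learning

Vainsencher et al. (2011) bound the generalization error of learned dictionaries. Bhaskara and Tai (2019) learn without incoherence or randomness. For the data of Def. 2, they achieve mean squared error $\delta$ in polynomial time, with $O(Mk^2/\delta^5)$ atoms and sparsity $O(k^2/\delta^4)$. They use the fact that vectors correlated with a common atom are correlated with one another. Their atoms, however, are successive residuals. Thm. 3 below shows that no such guarantee is possible when the atoms must be data points.

#### 3.4.3 Sources of the Techniques

The upper bound uses Maurey's sampling argument (Pisier, 1981) and the analysis of OMP by Barron et al. (2008). Spectral filters of the kind we use are standard for inverse problems (Hanke, 1991). Bounding their coefficients by complex analysis is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

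The lower bounds use the interpolation formula of Boas (1954), Chebyshev extrapolation as in approximate inclusion–exclusion (Linial and Nisan, 1990), expander matrices (Berinde et al., 2008), Tanner codes (Tanner, 1981), and an inequality of the type proved by Talagrand (1995, Sec. 2.3). We prove the versions that we need.

## 4. Sparse Signals and Unions of Subspaces

In this section, we examine how the endogenous cost depends on the number of samples, the structure of the supports, and the selection rule.

### 4.1 An Exponential Gap for Sparse Signals

Let $Y$ be $k$-sparse over $M$ atoms, with $d\ge64(2M)^m$. Taking $\tau=2+8\sqrt{k/m}$ in (1) shows that OMP reaches error $1/2$ after
$$s=\exp\big(O(1+\sqrt{k/m})\big)\tag{3}$$
steps. The following converse is proved in Section 6.4.

**Theorem 3.** *There are absolute constants $C$ and $s_0$ with the following property. Let $s\ge s_0$, let $R\ge1$, and let $m\ge1$ be an integer. In each of the two cases below, there is a dataset that is $k$-sparse over $M$ atoms and in which every point has distance at least $4/5$ from the span of any $s$ other points:*

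*(a) $k\le C\ln^2s$ and $d\ge RM$;*

*(b) $k\le Cm\ln^3s\,\ln\ln s$ and $d\ge RM^m$.*

Part (a) and (3) show that the worst-case endogenous sparsity at a large fixed ratio $d/M$ is $\exp(\Theta(\sqrt k))$.

Part (b) determines, up to logarithmic factors in the exponent, how much data can replace learning. To guarantee error $1/2$ with a number of terms polynomial in $k$, one needs $M^{\widetilde\Omega(k)}$ points. By (3), $M^{O(k)}$ points suffice.

The conclusion of Thm. 3 holds for every point, so it also applies to every method of exemplar selection. Any point left out of the selected subset is poorly approximated.

### 4.2 Conditions for Polynomial Rates

The examples in Thm. 3 rely on strong dependence between the coefficient sequences of different atoms. When this dependence is confined to small blocks, the rate is polynomial.

Let $\Phi A$ be any approximation of $Y$ in which the rows of $A$ form $p$ blocks of $k$ rows, and each column of $A$ is nonzero in at most $t$ blocks. Let $P_b$ be the orthogonal projector in $\mathbb R^d$ onto the row space of block $b$. Suppose that the nonzero eigenvalues of $\sum_bP_b$ lie in $[1-\gamma,1+\gamma]$.

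**Theorem 4.** *In this setting,*
$$E_s^{\rm OMP}(Y)\le\operatorname{rms}(Y-\Phi A)+\gamma+(1+\gamma)\sqrt{pk/d}+2t\sqrt{k/s}.$$
*In particular, if the points have root mean square distance $\varepsilon$ from a union of $p$ subspaces of dimension $k$, then*
$$E_s^{\rm OMP}(Y)\le\varepsilon+\sqrt{pk/d}+2\sqrt{k/s}.\tag{4}$$

The proof is in Section 6.5. Inequality (4) involves no principal angles, covering radii or noise model. Thus OMP approximates well even where EFS fails.

### 4.3 Comparison of OMP and NN

Dyer et al. (2013) observed that OMP selects better features than NN on sparsely sampled data. For approximation, the two methods can be separated as follows. The proof is in Section 6.6.

**Proposition 1.** *For all $m,s,R\ge1$, there is a dataset that is $3m$-sparse over $M$ orthonormal atoms, with $d\ge RM^m$, in which every point has distance at least $1/\sqrt2$ from the span of its $s$ nearest neighbors.*

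For fixed $m$, inequality (2) shows that the error of OMP on these datasets tends to zero as $s$ and $R$ grow.

## 5. Discussion

In this section, we return to the choice of dictionary and state what remains open.

### 5.1 Designing, Learning, or Using the Data

A designed dictionary has no dimension-free guarantee. By a union bound, the best $s$ out of $M$ fixed atoms capture only $O(s\ln(eM)/n)$ of the expected energy of a random unit vector.

The data always form a dictionary with a dimension-free guarantee, and the number of samples required is proportional to the size of the competing learned dictionary. The benefit of learning is therefore sparsity. It can be exponential for general sparse signals, and at fixed accuracy it is at most a constant factor for a union of $k$-dimensional subspaces.

### 5.2 Open Questions and Future Work

Our bounds match when $d/M$ is large but fixed. When $d$ is a higher power of $M$, they leave a gap: the logarithm of the worst-case sparsity lies between $\widetilde\Omega((k/m)^{1/3})$ and $O(1+(k/m)^{1/2})$. We do not know which exponent is correct.

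The datasets in our lower bounds are very large. In Thm. 3(b), their size is doubly exponential in $k$. It would be useful to find smaller examples, and to determine the endogenous rate for data that are compressible in an orthonormal basis.

## 6. Proofs

### 6.1 Proof of Theorem 1

We first reduce the problem to constructing a matrix that approximately reproduces the data.

**Lemma 1.** *For every $K\in\mathbb R^{d\times d}$, with rows $K_i$,*
$$E_s^{\rm OMP}(Y)\le\operatorname{rms}(Y-YK^T)+\frac{\|K\|_F}{\sqrt d}+2\Big(\frac1{sd}\sum_i\|K_i\|_1^2\Big)^{1/2}.$$

**Proof of Lemma 1.** We follow Barron et al. (2008). Fix $i$, and put $h=\sum_{j\ne i}K_{ij}y_j$ and $c=\|K_i\|_1$. Let $r_t$ be the residual after $t$ steps, and define
$$\mu_t=\max_{j\ne i}|\langle r_t,y_j\rangle|,\qquad u_t=\|r_t\|^2-\|y_i-h\|^2.$$
Since
$$\|r_t\|^2=\langle r_t,y_i\rangle\le c\mu_t+\tfrac12\big(\|r_t\|^2+\|y_i-h\|^2\big),$$
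we have $u_t\le2c\mu_t$. The OMP update gives $u_{t+1}\le u_t-\mu_t^2$.

If $u_s>0$, these inequalities imply $1/u_{t+1}\ge1/u_t+1/(4c^2)$ for all $t<s$. Hence $u_s\le4c^2/s$ in every case, and
$$\|r_s\|\le\Big\|y_i-\sum_jK_{ij}y_j\Big\|+|K_{ii}|+\frac{2c}{\sqrt s}.$$
Take the root mean square over $i$. $\square$

Next, we construct a spectral filter.

**Lemma 2.** *For $\tau\ge2$, there is a real power series $q(\lambda)=\sum_{l\ge0}q_l\lambda^l$ with $q(0)=1$ and $\sum_l|q_l|\le\tau e^{\pi\tau/4}$ such that*
$$|q(\lambda)|\le1,\qquad\sqrt\lambda\,|q(\lambda)|\le\frac1{\tau-1}\qquad(0\le\lambda\le1).$$

**Proof of Lemma 2.** The function $\operatorname{sinc}z=\sin z/z=\int_0^1\cos(tz)\,dt$ is even and satisfies $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$. The odd function $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}z|<\pi/4$. Therefore
$$F(\zeta)=\operatorname{sinc}\big(\tau\operatorname{artanh}\sqrt\zeta\big)$$
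is analytic in the unit disc and bounded by $e^{\pi\tau/4}$. Its Taylor coefficients obey the same bound.

Put $q(\lambda)=F((1-1/\tau)\lambda)$. Summing a geometric series bounds $\sum_l|q_l|$ as claimed. On $[0,1]$ the argument of sinc is real, so $|q|\le1$. Finally, $\operatorname{artanh}x\ge x$ gives
$$\sqrt\lambda\,|q(\lambda)|\le\frac{1}{\tau\sqrt{1-1/\tau}}\le\frac1{\tau-1}.\qquad\square$$

We now prove the theorem. Let $\Phi,A$ attain $\varepsilon$, and put $z_i=\Phi a_i$. Note that $\varepsilon\le1$ and $\operatorname{rms}(\Phi A)\ge1-\varepsilon$.

Each $z_i$ is a convex combination of the $2M$ vectors $\pm L\varphi_u$, where $\varphi_u$ are the atoms. Let $J$ be uniform on $[d]$. Given $J=i$, draw $m$ of these vectors independently, using the weights of this convex combination. Let $U$ be the resulting tuple and $g(U)$ its average. Then $U$ takes at most $(2M)^m$ values, $\mathbb E[g(U)\mid J]=z_J$, and
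$$\mathbb E\|g(U)-z_J\|^2=\frac{L^2-\operatorname{rms}(\Phi A)^2}{m}\le V:=\frac{L^2-(1-\varepsilon)^2}{m}.$$

Let $S$ map a function of $U$ to its conditional expectation given $J$. With respect to the $L^2$ norms, the adjoint $S^*$ is conditional expectation given $U$. The operator $H=SS^*$ is the $d\times d$ matrix with entries
$$H_{ij}=\sum_u\mathbb P(U=u\mid J=i)\,\mathbb P(J=j\mid U=u).$$
It is symmetric, stochastic and positive semidefinite, and its rank is at most $(2M)^m$. Define
$$K=I-(I-H)q(H).$$
We bound the three terms in Lemma 1.

First, regard $y$ and $z$ as vector-valued functions of $J$, on which the operators act coordinatewise. Since $z=Sg$, we have $(I-H)z=S(g-S^*z)$. Moreover, $g-S^*z=\mathbb E[g(U)-z_J\mid U]$ has $L^2$ norm at most $\sqrt V$. Write
$$(I-K)y=(I-H)q(H)(y-z)+q(H)S(g-S^*z).$$
By Lemma 2, $(I-H)q(H)$ has operator norm at most one, and
$$\|q(H)S\|_{\rm op}^2=\|q(H)Hq(H)\|_{\rm op}\le(\tau-1)^{-2}.$$
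It follows that $\operatorname{rms}(Y-YK^T)\le\varepsilon+\sqrt V/(\tau-1)$.

Second, $K$ is symmetric, has eigenvalues in $[0,2]$, and vanishes on the kernel of $H$. Hence $\|K\|_F\le2(2M)^{m/2}$.

Third, $K$ is a power series in $H$ whose constant term is zero. The magnitudes of its coefficients sum to at most $2\tau e^{\pi\tau/4}$. Every power of $H$ is stochastic, so $\|K_i\|_1\le2\tau e^{\pi\tau/4}$ for all $i$.

Substituting these bounds into Lemma 1 proves (1). $\square$

### 6.2 Construction of the Hard Datasets

Both lower bounds use the same construction. We begin with an auxiliary component that prevents an approximation from using very large coefficients. The argument is that of Berinde et al. (2008).

**Lemma 3.** *Fix integers $m,s\ge1$, and put $g=16m$ and $W=\lceil d^{1/(2m)}\rceil$. For all sufficiently large $d$, there are vectors $v_1,\dots,v_d\in\mathbb R^{gW}$, each with $g$ entries equal to $g^{-1/2}$ and all other entries zero, such that*
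$$\Big\|\sum_ic_iv_i\Big\|\ge\frac{\|c\|_1}{2\sqrt{s+1}}\qquad\text{whenever }\|c\|_0\le s+1.$$

**Proof of Lemma 3.** Split the coordinates into $g$ groups of size $W$. Give each vector one independent, uniformly random position in each group.

Fix $t\le s+1$ vectors and reveal their $gt$ positions in turn. Each position repeats an earlier one with conditional probability at most $t/W$. The probability of at least $gt/4$ repeats is therefore at most $2^{gt}(t/W)^{gt/4}$. Since $W^{g/4}\ge d^2$, a union bound over the at most $d^t$ choices tends to zero as $d\to\infty$. We may thus assume that every set of $t\le s+1$ vectors has at most $gt/4$ repeats.

Order the support of $c$ by decreasing magnitude. Let $\rho_t$ count the positions of the $t$th vector that occur in earlier vectors. Then $\rho_1+\dots+\rho_t\le gt/4$ for every $t$. The triangle inequality in each coordinate, followed by summation by parts, gives
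$$\sqrt g\,\Big\|\sum_ic_iv_i\Big\|_1\ge\sum_t(g-2\rho_t)|c_t|\ge\frac g2\|c\|_1.$$
The vector $\sum_ic_iv_i$ has at most $g(s+1)$ nonzero entries, so Cauchy–Schwarz finishes the proof. $\square$

**Definition 4.** A *system of $k$ views* on a finite set $\mathcal X$ is a family of maps $h_T$ on $\mathcal X$, indexed by the nonempty sets $T\subseteq[k]$, such that $h_T(x)$ is determined by $h_{\{i\}}(x)$ whenever $i\in T$. Its *size* is $M_0=\sum_i|h_{\{i\}}(\mathcal X)|$. Its *collision functions* are
$$f_{x,x'}(p)=\mathbb P_p\{T\ne\emptyset:\ h_T(x)=h_T(x')\},\qquad x\ne x'.$$

Consider finitely or countably many triples $(p_l,\alpha_l,w_l)$ with $0<p_l<1$, $\alpha_l\in\mathbb R$, $w_l>0$ and $\sum_lw_l\le1$. Put
$$B^2=\sum_l\frac{\alpha_l^2}{w_l},\qquad\beta=\sum_l\alpha_l\big(1-(1-p_l)^k\big),$$
and assume that $0<B<\infty$. Cauchy–Schwarz gives $\sum_l|\alpha_l|\le B$. Define a probability measure $w$ on the nonempty subsets of $[k]$ by giving each $T$ the mass $\sum_lw_l\mathbb P_{p_l}(T)$, and then adding the missing mass to $T=[k]$.

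**Lemma 4.** *Suppose that $|\sum_l\alpha_lf_{x,x'}(p_l)|\le\eta$ for all $x\ne x'$, and that $d=|\mathcal X|$ is large enough for Lemma 3. For every $0<\kappa<1$, there is a dataset of $d$ points with the following properties.*

*(i) It is $(k+16m)$-sparse over at most $M_0+16m\lceil d^{1/(2m)}\rceil$ atoms.*

*(ii) Its coefficient vectors have $\ell_1$-norm at most $\big(k\sum_Tw(T)/|T|\big)^{1/2}+4\kappa\sqrt m$.*

*(iii) The distance from any point to the span of any $s$ other points is at least*
$$\frac{\sqrt{1-\kappa^2}}{B}\Big(\beta-\frac{2\eta\sqrt{s+1}}{\kappa}\Big).$$

**Proof of Lemma 4.** Take orthonormal vectors $e_{T,a}$, one for each nonempty $T$ and each value $a$ of $h_T$. Define
$$z_x=\sum_T\sqrt{w(T)}\,e_{T,h_T(x)},\qquad\psi_{i,x}=\sum_{T\ni i}\frac{\sqrt{w(T)}}{|T|}\,e_{T,h_T(x)}.$$
Then $\|z_x\|=1$, $z_x=\sum_i\psi_{i,x}$, and
$$\sum_i\|\psi_{i,x}\|^2=\sum_T\frac{w(T)}{|T|}\le1.$$
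The vector $\psi_{i,x}$ depends only on $i$ and $h_{\{i\}}(x)$, so there are at most $M_0$ such vectors.

Index the vectors of Lemma 3 by $\mathcal X$, and set
$$y_x=\big(\sqrt{1-\kappa^2}\,z_x,\ \kappa v_x\big).$$
As atoms, use the normalized vectors $\psi_{i,x}$ in the first component and the coordinate vectors in the second. Property (i) follows, and (ii) follows by Cauchy–Schwarz.

For (iii), put
$$\sigma(T)=\sum_l\alpha_l\mathbb P_{p_l}(T),\qquad\nu_x=\sum_T\frac{\sigma(T)}{\sqrt{w(T)}}\,e_{T,h_T(x)}.$$
Cauchy–Schwarz gives $\sigma(T)^2\le w(T)\sum_l\alpha_l^2\mathbb P_{p_l}(T)/w_l$, so $\|\nu_x\|\le B$. Also,
$$\langle\nu_x,z_x\rangle=\beta,\qquad|\langle\nu_x,z_{x'}\rangle|=\Big|\sum_l\alpha_lf_{x,x'}(p_l)\Big|\le\eta\quad(x'\ne x).$$

Let $\sum c_{x'}y_{x'}$ be the projection of $y_x$ onto the span of at most $s$ other points. The residual has norm at most one. Applying Lemma 3 to its second component gives $\|c\|_1\le2\sqrt{s+1}/\kappa$. The inner product of its first component with $\nu_x$ is at least $\sqrt{1-\kappa^2}\,(\beta-\eta\|c\|_1)$. Since $\|\nu_x\|\le B$, this proves (iii). $\square$

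Our first system of views is the *grid*. Let $\mathcal X=[D]^k$, and let $h_T(x)$ be the restriction of $x$ to the coordinates outside $T$. If $x$ and $x'$ differ in $t\ge1$ coordinates, then
$$f_{x,x'}(p)=p^t.\tag{5}$$
Here $d=D^k$ and $M_0=kD^{k-1}$. When Lemma 4 is applied to the grid with $m=1$, the ratio of points to atoms tends to infinity with $D$.

### 6.3 Proof of Theorem 2

For $\tau>0$ and $l=0,1,\dots$, define
$$\xi_l=\frac{(l+\frac12)\pi}{\tau},\qquad p_l=\tanh^2\xi_l,\qquad\omega_l=\frac2{\tau^2\xi_l^2},\qquad\alpha_l=(-1)^l\tau\omega_l\tanh\xi_l.$$
Since $\omega_l=8/(\pi^2(2l+1)^2)$, we have $\sum_l\omega_l=1$. The next lemma is a version of Boas's formula for functions that are bounded in a strip.

**Lemma 5.** *For every integer $t\ge0$,*
$$\Big|\sum_l\alpha_lp_l^t-\mathbf 1_{\{t=0\}}\Big|\le\eta:=\frac{4}{\pi\sinh(\pi\tau/4)}.$$

**Proof of Lemma 5.** Integrate
$$G(z)=\frac{\tanh^{2t+1}z}{z^2\cos\tau z}$$
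around the rectangle $|\operatorname{Re}z|\le N\pi/\tau$, $|\operatorname{Im}z|\le\pi/4$, and let the integer $N$ tend to infinity. Throughout the rectangle, $|\tanh z|\le1$.

The residue at zero is $\mathbf 1_{\{t=0\}}$. The residues at $\xi_l$ and $-\xi_l$ both equal $-\alpha_lp_l^t/2$. There are no other poles.

On the vertical sides, $|\cos\tau z|\ge1$, so their contribution tends to zero. On the horizontal sides, $|\cos\tau z|\ge\sinh(\pi\tau/4)$, and $|z|^{-2}$ has integral $4$ along each full line. The sum of the residues therefore has magnitude at most $8/(2\pi\sinh(\pi\tau/4))$. $\square$

We apply Lemma 4 to the grid, with $m=1$ and
$$\tau=\frac2\pi(\ln s+6\ln\ln s),\qquad k=\lceil\tau^3\rceil,\qquad\kappa=\frac1{\ln s}.$$
The weights are
$$w_l=\Gamma\omega_lp_l,\qquad\Gamma=\frac{(L-4\kappa)^2-1}{1+3/\tau}=L^2-1-o(1).$$
Since $\omega_lp_l\le\min\{2/\tau^2,\omega_l\}$, we have $\sum_lw_l=O(\Gamma/\tau)$, which is at most one for large $s$. For large $s$ we also have $kp_l\ge kp_0\ge\tau$ for every $l$.

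We first bound the coefficient norms. For integers $u\ge1$,
$$\frac1u\le\frac1{u+1}+\frac3{(u+1)(u+2)}.$$
If $u$ is binomial with parameters $k$ and $p$, the two terms on the right have expectations at most $1/(kp)$ and $3/(kp)^2$. The mass added to $T=[k]$ contributes at most one to $k\sum_Tw(T)/|T|$. Thus
$$k\sum_T\frac{w(T)}{|T|}\le1+\sum_l\frac{w_l}{p_l}\Big(1+\frac3{kp_l}\Big)\le1+\Gamma\Big(1+\frac3\tau\Big)=(L-4\kappa)^2.$$
By Lemma 4(ii), every coefficient vector has $\ell_1$-norm at most $L$.

We next bound the distances. By (5) and Lemma 5, the hypothesis of Lemma 4 holds with $\eta=O(s^{-1/2}\ln^{-3}s)$. Hence $\eta\sqrt{s+1}/\kappa=o(1)$. Since $\sum_l|\alpha_l|\le\tau$, we have
$$\beta\ge1-\eta-\tau e^{-\tau}=1-o(1),\qquad B^2=\sum_l\frac{\tau^2\omega_l}{\Gamma}=\frac{\tau^2}{\Gamma}.$$
Lemma 4(iii) now gives the distance
$$(1-o(1))\frac{\sqrt\Gamma}{\tau}=\Big(\frac\pi2-o(1)\Big)\frac{\sqrt{L^2-1}}{\ln s}.$$
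None of these estimates depends on $D$. Taking $D$ large gives $d\ge RM$. $\square$

### 6.4 Proof of Theorem 3

Put $j=\lceil\log_2s\rceil$. Call a function *smooth up to $p_*$* if, on $[0,p_*]$, it is within $3\cdot2^{-j}$ of a polynomial of degree at most $j$ that vanishes at zero.

**Lemma 6.** *Let $s$ be sufficiently large and let $0<p_*<1$. Suppose that every collision function of a system of $k$ views is smooth up to $p_*$, and that $k\ge64j^2/p_*$. Then the parameters in Lemma 4 can be chosen so that the distance in (iii) is at least $4/5$.*

**Proof of Lemma 6.** Let $p_0,\dots,p_j$ be the extremal points of the Chebyshev polynomial of degree $j$, transplanted to the interval $[p_*/(16j^2),p_*]$. Let $\alpha_l$ be the value at zero of the Lagrange basis polynomial for $p_l$. Then $\sum_l\alpha_lP(p_l)=P(0)$ for every polynomial $P$ of degree at most $j$.

The $\alpha_l$ alternate in sign. Taking $P$ to be the transplanted Chebyshev polynomial therefore gives
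$$\sum_l|\alpha_l|=\cosh\Big(2j\operatorname{artanh}\frac1{4j}\Big)\le\cosh\Big(2\operatorname{artanh}\frac14\Big)=\frac{17}{15}.$$
Choose $w_l=|\alpha_l|/\sum_i|\alpha_i|$ and $\kappa=1/10$. Since $kp_l\ge4$, we obtain
$$B\le\tfrac{17}{15},\qquad\beta\ge1-\tfrac{17}{15}e^{-4}>0.97,$$
and smoothness allows $\eta=\frac{17}{5}2^{-j}$. Thus $\eta\sqrt{s+1}\to0$, and the bound in Lemma 4(iii) is at least $0.85-o(1)$. $\square$

**Proof of part (a).** Every function $p^t$ with $t\ge1$ is smooth up to $1/2$. Use the function itself when $t\le j$, and the zero polynomial otherwise. Apply Lemmas 4 and 6 to the grid, with $k=128j^2$, $m=1$ and $D$ large. $\square$

Part (b) needs a system of views that is much smaller relative to $|\mathcal X|$. We first give a criterion for smoothness. A family of sets is *decreasing* if it is closed under taking subsets. The next inequality is a variant of one due to Talagrand (1995).

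**Lemma 7.** *Let $\mathcal G$ be a nonempty decreasing family of subsets of $[k]$, and let $0<a<1$. Let $\Delta(Z)$ be the smallest number of elements whose removal from $Z$ leaves a member of $\mathcal G$. If $Z\sim\mathbb P_{a/2}$, then $\mathbb E\,2^{\Delta(Z)}\le1/\mathbb P_a(\mathcal G)$.*

**Proof of Lemma 7.** We use induction on $k$; the case $k=0$ is trivial. Define the decreasing families
$$\mathcal G_0=\{Z\subseteq[k-1]:Z\in\mathcal G\},\qquad\mathcal G_1=\{Z\subseteq[k-1]:Z\cup\{k\}\in\mathcal G\}.$$
Write their $\mathbb P_a$-measures as $g_0$ and $ug_0$, where $0\le u\le1$. Then $\mathbb P_a(\mathcal G)=g_0(1-a(1-u))$.

If $k\in Z$, we may either keep $k$ and move into $\mathcal G_1$, or remove $k$ and move into $\mathcal G_0$. By induction, with the convention $1/0=\infty$,
$$\mathbb E\,2^{\Delta(Z)}\le\frac1{g_0}\Big(1-\frac a2+\frac a2\min\{1/u,2\}\Big)\le\frac{1+a(1-u)}{g_0}\le\frac1{\mathbb P_a(\mathcal G)}.$$
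The middle step uses $\min\{1/u,2\}\le1+2(1-u)$. $\square$

For the rest of this section, set
$$b=4m,\qquad r=\lceil10j\log_2j\rceil,\qquad k=1024\,brj^2,\qquad\rho=\tfrac12(1+k/b)^{-j}.$$
When $j$ exceeds an absolute constant, $1+k/b\le j^4$. Consequently,
$$\sum_{T\subseteq[k],\,|T|\le j}b^{-|T|}\le(1+k/b)^j,\qquad\frac{(1+k/b)^j\,2^{-r}}{\rho}\le2^{-j}.\tag{6}$$

**Lemma 8.** *Let $\mathcal K$ be a decreasing family that contains $\emptyset$. Suppose that*
$$\mathbb P_{1/b}\{Z:T_0\cup Z\in\mathcal K\}\ge\rho\qquad\text{for all }T_0\in\mathcal K\text{ with }|T_0|\le j.\tag{7}$$
*Then $f(p)=\mathbb P_p\{T\notin\mathcal K\}$ is smooth up to $p_*=1/(16br)$.*

**Proof of Lemma 8.** Draw $Z\sim\mathbb P_{1/(2b)}$, and form $T$ by keeping each element of $Z$ independently with probability $\theta=2bp$. Then $T\sim\mathbb P_p$, and $p\le p_*$ means $\theta\le1/(8r)$.

Call $Z$ *good* if, for every $T_0\subseteq Z$ with $T_0\in\mathcal K$ and $|T_0|\le j$, there is a set $S(T_0)\subseteq Z\setminus T_0$ such that
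$$|S(T_0)|\le r,\qquad Z\setminus S(T_0)\in\mathcal K.$$
For a fixed $T_0\in\mathcal K$ with $|T_0|\le j$, apply Lemma 7 to $\mathcal G=\{Z:T_0\cup Z\in\mathcal K\}$. The resulting $\Delta(Z)$ does not depend on $Z\cap T_0$, and a smallest set of removed elements avoids $T_0$. By (7) and Markov's inequality, the probability that $T_0\subseteq Z$ and $\Delta(Z)>r$ is at most $b^{-|T_0|}2^{-r}/\rho$. Summing over $T_0$ and using (6), we see that $Z$ is good except with probability $2^{-j}$.

Fix a good $Z$ and the sets $S(T_0)$. We test whether $T\notin\mathcal K$ by the following procedure, which starts from $T_0=\emptyset$. In each round, inspect in increasing order the elements of $S(T_0)$ that have not been inspected before, until one is found that belongs to $T$.

- If none is found, then $T\subseteq Z\setminus S(T_0)$, so $T\in\mathcal K$. Answer "no".
- If one is found, add it to $T_0$. If the enlarged set is not in $\mathcal K$, then $T\notin\mathcal K$. Answer "yes".
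- Otherwise, begin another round. Stop without an answer once $j$ rounds have been completed.

There are at most $r^l$ histories that end with the discovery of an $l$th element. Each has probability $\theta^l(1-\theta)^e$ for some integer $0\le e\le rl$. In particular, the procedure gives no answer with probability at most $(r\theta)^j\le8^{-j}$.

The probability of "yes" is a polynomial $G_Z(\theta)$ with $G_Z(0)=0$. For complex $\theta$ with $|\theta|\le1/(4r)$,
$$|G_Z(\theta)|\le\sum_{l\ge1}\big(r|\theta|(1+|\theta|)^r\big)^l\le\sum_{l\ge1}\big(e^{1/4}/4\big)^l<1.$$
By Cauchy's estimates, the Taylor polynomial of $G_Z$ of degree $j$ approximates it within $2^{-j}$ on $[0,1/(8r)]$.

Average these Taylor polynomials over $Z$, using the zero polynomial when $Z$ is not good, and substitute $\theta=2bp$. The result has degree at most $j$ and vanishes at zero. On $[0,p_*]$, it differs from $f$ by at most $2^{-j}+8^{-j}+2^{-j}\le3\cdot2^{-j}$. $\square$

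**Proof of part (b).** We construct a Tanner code whose collision patterns satisfy (7). Let $\Omega=[b]^k$ and $N=|\Omega|$. For $T\subseteq[k]$, put
$$\Omega_T=\{\omega\in\Omega:\ \omega_i=1\text{ for all }i\in T\},\qquad\text{so that }|\Omega_T|=Nb^{-|T|}.$$
Take a prime $Q>N$ and distinct nonzero elements $\zeta_\omega\in\mathbb F_Q$, $\omega\in\Omega$. Let $\mathcal X$ be the space of all $x\in\mathbb F_Q^\Omega$ that satisfy
$$\sum_{\omega\in\Omega_T}x(\omega)\zeta_\omega^{\,e}=0\qquad\text{for all }|T|\le j\text{ and }0\le e<\lfloor\rho|\Omega_T|\rfloor,$$
where $T=\emptyset$ is included.

By (6), there are at most $N/2$ equations, so $d=|\mathcal X|\ge Q^{N/2}$. Vandermonde matrices are invertible. Hence, for $x\in\mathcal X$ and $|T|\le j$, the restriction $x|_{\Omega_T}$ either vanishes or has more than $\rho|\Omega_T|$ nonzero entries.

Define $h_T(x)=x|_{\Omega_T}$. Since $\Omega_T\subseteq\Omega_{\{i\}}$ for $i\in T$, these maps form a system of views. Its size satisfies
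$$M_0\le kQ^{N/b}\le k\,d^{1/(2m)}.$$

Fix $x\ne x'$ in $\mathcal X$, and let
$$\mathcal K=\{T\subseteq[k]:\ (x-x')|_{\Omega_T}\ne0\}.$$
This family is decreasing and contains $\emptyset$, and $f_{x,x'}(p)=\mathbb P_p\{T\notin\mathcal K\}$.

To check (7), take $T_0\in\mathcal K$ with $|T_0|\le j$, and draw $\omega$ uniformly from $\Omega_{T_0}$. The set $\{i:\omega_i=1\}$ has the law of $T_0\cup Z$ with $Z\sim\mathbb P_{1/b}$. It belongs to $\mathcal K$ whenever $x(\omega)\ne x'(\omega)$. Since $x-x'\in\mathcal X$, this event has probability greater than $\rho$.

By Lemma 8, every collision function is smooth up to $p_*=1/(16br)$. Since $k=64j^2/p_*$, Lemmas 4 and 6 give a dataset with the required distance $4/5$. Its sparsity is $k+16m=O(mj^3\ln j)$, and its number of atoms satisfies
$$M\le(k+16m)\lceil d^{1/(2m)}\rceil.$$
As $Q\to\infty$ with the other parameters fixed, $d\to\infty$ and $d/M^m\to\infty$. Taking $Q$ large completes the proof. $\square$

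### 6.5 Proof of Theorem 4

Apply Lemma 1 with $K=\sum_bP_b$. Let $P$ be the orthogonal projector onto the range of $K$, which is the row space of $A$. Then
$$Y(I-K)=(Y-\Phi A)(I-P)+Y(P-K).$$
Since $\|P-K\|_{\rm op}\le\gamma$, this matrix has root mean square at most $\operatorname{rms}(Y-\Phi A)+\gamma$. The rank of $K$ is at most $pk$, so $\|K\|_F\le(1+\gamma)\sqrt{pk}$.

Let $d_b$ be the number of points that use block $b$. The matrix $P_b$ is supported on the rows and columns of these points, and its $i$th row has squared norm $(P_b)_{ii}$. Two applications of Cauchy–Schwarz give $\|K_i\|_1^2\le t\sum_bd_b(P_b)_{ii}$. Therefore
$$\sum_i\|K_i\|_1^2\le tk\sum_bd_b\le t^2kd,$$
and the first claim follows.

For a union of subspaces, project each point onto a nearest subspace, and use a basis of each subspace as a block. Then $t=1$. The projectors $P_b$ have disjoint supports, so we may take $\gamma=0$. This proves (4). $\square$

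### 6.6 Proof of Proposition 1

Take a prime $Q>\max\{s,R(3m)^m\}$. Index the data by the polynomials $x$ of degree at most $m$ over $\mathbb F_Q$, and put
$$y_x=\frac1{\sqrt{2m}}\sum_{l=1}^me_{l,x(l)}+\frac1{\sqrt{4m}}\sum_{l=m+1}^{3m}e_{l,x(l)},$$
where the $M=3mQ$ vectors $e_{l,a}$ are orthonormal. These are unit vectors, and $d=Q^{m+1}\ge RM^m$.

Distinct polynomials agree at no more than $m$ points. Hence $0\le\langle y_x,y_{x'}\rangle\le1/2$ for $x'\ne x$, with equality on the right exactly when $x$ and $x'$ agree at $1,\dots,m$. There are $Q-1\ge s$ such polynomials $x'$, so the $s$ nearest neighbors of $y_x$ are among them. Each of them differs from $x$ at all of $m+1,\dots,3m$. Their span therefore vanishes on $2m$ coordinates that carry half of the energy of $y_x$. $\square$
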